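# Lower Bounds for Rounding Edge Lengths in Directed Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that replacing the edge lengths of an $n$-node digraph by integers can force a large error in some distance. If each length must be rounded up or down, the error is $\Omega(n^{2/3})$ in the worst case. If arbitrary nonnegative integers are allowed, it is $\Omega(n^{1/2+\delta})$ for a small constant $\delta>0$, whereas $O(\sqrt n)$ then suffices for undirected and acyclic graphs. Both lower bounds use polynomially large lengths. In both, the error is proportional to the number of edges in the paths concerned, which matches the rounding of Klein and Subramanian. A third example, with bounded lengths and $O(k^4)$ nodes, shows that their granularity is optimal, up to a constant factor, for every path size $k$ and every sufficiently small error parameter.

## 1. INTRODUCTION

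Many shortest-path algorithms are fast only when distances are small integers. The usual remedy is the one in Klein and Subramanian's parallel algorithm [12]: round every length up to a multiple of a granularity $\alpha$. A path of $k$ edges then gains at most $k\alpha$. To estimate distances near $d$ within $\epsilon d$, one takes $\alpha=\epsilon d/k$ and searches through $O(k/\epsilon)$ levels. The same step is now standard in distributed and dynamic algorithms [15, 16].

This rounding looks wasteful, because all its errors have the same sign. One might hope to make them cancel, and so permit a coarser granularity. In this paper, we show that in directed graphs no choice of lengths gains more than a constant factor, even for paths with far more than $\sqrt n$ edges.

In stating the first two results, we take $\alpha=1$. A *reweighting* assigns an arbitrary nonnegative integer to each edge. A *rounding* is a reweighting that gives each edge the floor or the ceiling of its length. The *error* on a pair of nodes at finite distance is the absolute change in that distance. As in [12], one assignment must serve all sources. It may depend on the whole graph, and we do not charge for computing it.

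**THEOREM 1.1.** *For every positive integer $t$ there is a digraph with $n=10t^3$ nodes, degree at most four, and positive half-integer lengths polynomial in $n$, with the following property. Every rounding has error at least $t^2/6=\Omega(n^{2/3})$ on some pair joined by a shortest path of at most $6t^2$ edges.*

A reweighting has more freedom, since it can use edges of integer length to absorb errors made elsewhere. For undirected and acyclic graphs, a simple reweighting achieves error $O(\sqrt n)$ (Proposition 2.1). Our second result shows that directed cycles make the problem polynomially harder.

**THEOREM 1.2.** *Let $\delta=1/10254$. For all sufficiently large $n$ there is a digraph with at most $n$ nodes, bounded degree, and positive lengths that are multiples of $1/3$ and polynomial in $n$, with the following property. Every reweighting has error $\Omega(n^{1/2+\delta})$ on some pair joined by a shortest path of $O(n^{1/2+\delta})$ edges.*

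By taking smaller instances, we see that the error bound $k\alpha$ is optimal up to a constant factor for all $k\le n^{2/3}$ among roundings. Among reweightings it is optimal for all $k\le n^{1/2+\delta}$. Both ranges include the value $k=\sqrt n\log n$ used in [12].

Because their edges are long, these examples bear on the number of levels only when $\epsilon$ is polynomially small. Our last result removes this restriction at the expense of more nodes.

**THEOREM 1.3.** *For every positive integer $k$ and every $\rho\in(0,1]$ there is an acyclic digraph with $(k+1)^4$ nodes, lengths in $[2,3]$, and at most $5k$ edges on any path, with the following property. For every $\alpha\ge2\rho$, every assignment of nonnegative integer multiples of $\alpha$ to the edges has error $\Omega(\rho k)$ on some pair.*

The largest finite distance in this graph is $d=\Theta(k)$. Let $\epsilon$ be below a suitable absolute constant, and take $\rho$ to be a large constant times $\epsilon$. Then keeping all errors below $\epsilon d$ forces $\alpha=O(\epsilon)$, so the number $d/\alpha$ of levels is $\Omega(k/\epsilon)$.

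These theorems limit the rounding technique. They are not time bounds for arbitrary parallel algorithms.

### 1.1. Related Work

Funke and Storandt [7] studied the rounding of edge lengths experimentally. Haverkort, Kübel, and Langetepe [9] showed that related decision problems are NP-hard, and that trees can be rounded with error less than two.

The best earlier lower bound we know follows from work of Bodwin, Deng, Gao, Hoppenworth, Upadhyay, and Wang [4]. They construct systems of unique shortest paths with hereditary edge discrepancy $\tilde\Omega(n^{1/4})$. Scaling the lengths to large integers and adding $1/2$ to suitable edges gives the same bound for roundings. They also prove an $O(m^{1/4})$ upper bound on this discrepancy for $m$-edge digraphs, so that approach goes no further on sparse graphs. Our examples instead exploit ties, which let shortest paths move when lengths change.

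Davies, Hatzel, and Hickingbotham [6] use graphs of large girth to show that reweighting cannot always turn a multiplicative approximation into an additive one. Girth arguments concern paths with only logarithmically many edges. Bernstein, Bodwin, and Wein [2] study reweightings that preserve the shortest paths themselves rather than their lengths.

Several of our ingredients are borrowed. The exponent $2/3$ comes from counting triples of paths, as in Bodwin's upper bound for directed distance preservers [3]; see also [10]. Convexity is a standard way to make shortest paths unique [5]. Sharing edges among paths of many slopes is familiar from parametric shortest paths [14]. Section 4.2 discretizes the mapping telescope of topology [8], and Section 5 uses the known weak-type form of Korn's inequality.

## 2. BACKGROUND AND OVERVIEW

We write $\ell$ and $d$ for the original lengths and distances, and $\hat\ell$ and $\hat d$ for the new ones. The symbol $[t]$ denotes $\{0,\dots,t-1\}$.

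A single source $s$ presents no difficulty once its distances are known. The rounding $\hat\ell(uv)=\lfloor d(s,u)+\ell(uv)\rfloor-\lfloor d(s,u)\rfloor$ gives $\hat d(s,v)=\lfloor d(s,v)\rfloor$. A lower bound must therefore come from conflicts between sources.

### 2.1. Undirected and Acyclic Graphs

We first show why directed cycles are needed. The argument combines the path covers of [4, 13] with the usual rounding of prefix sums.

**PROPOSITION 2.1.** *Every undirected or acyclic graph with $n$ nodes and nonnegative lengths has a reweighting with error at most $12\sqrt n+1$ on every pair.*

*Proof.* Fix a shortest path for each pair, breaking ties by a small generic perturbation. In such a graph, any two fixed paths that meet do so in a common subpath. While some fixed path has at least $\sqrt n$ unclaimed nodes, select it and let it claim them. At most $\sqrt n$ paths are selected.

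Call an edge *inner* if it lies on a selected path that claimed both its ends. Let $\pi(v)$ be the distance to $v$ from the start of the path that claimed it. Give an inner edge $uv$ the length $|\lfloor\pi(u)\rfloor-\lfloor\pi(v)\rfloor|$, and give any other edge $e$ the length $\lceil\ell(e)\rceil+1$.

A simple path $P$ with $b$ noninner edges has at most $b+1$ runs of inner edges. Each run changes in length by less than one, and each noninner edge gains between one and two. Hence
$$\ell(P)-1\le\hat\ell(P)\le\ell(P)+3b+1.$$

On a fixed path, at most $2\sqrt n$ edges touch an unclaimed node, and at most $2\sqrt n$ enter or leave a selected path. Every other edge lies on the first selected path that contains one of its ends, and is inner. Thus $b\le4\sqrt n$ for fixed paths. ∎

### 2.2. Track Systems

In a digraph, two shortest paths can cross many times, provided they visit the crossings in opposite orders. We use node prices to arrange this.

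A *track system* with $f$ families consists of a finite set $X$ of *sites* and, for each family $a\in[f]$, a partition of $X$ into *tracks* and a price function $p_a:X\to\mathbb Z$. We require the following property.

> (T) If $x\ne x'$ lie on one track of family $a$, then the numbers $(p_a-p_b)(x')-(p_a-p_b)(x)$, for $b\neq a$, are all positive or all negative.

Replacing $p_a$ by $fp_a-\sum_bp_b$, we may assume that $\sum_ap_a=0$. The common sign in (T) is then the sign of $p_a(x')-p_a(x)$. Order each track of family $a$ by increasing $p_a$. Join consecutive sites $x,x'$ by a directed *link* of family $a$ with positive *weight* $p_a(x')-p_a(x)$.

**LEMMA 2.1.** *A walk of links from $x$ to $x'$ has weight $p_a(x')-p_a(x)$ if it uses only family $a$. Otherwise its weight is larger by at least one.*

*Proof.* By (T), the weight of a link of any other family exceeds the increase of $p_a$ along it by a positive integer. ∎

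Our plan is to put a gadget at each site, and to show that a signed sum of errors along the tracks receives a contribution of the same sign from every gadget. If there are few tracks, one of the errors must be large.

## 3. ROUNDING UP OR DOWN

In this section we prove Theorem 1.1. Let $X=[t]^3$ and $\beta=2t$, and put $\zeta_s(x)=\beta^sx_s$ for $s=0,1,2$. Reading subscripts modulo three, define $p_a=\zeta_a-\zeta_{a+1}$. The tracks of family $a$ are the planes on which $x_{a+2}$ is constant. There are $3t$ tracks, each with $t^2$ sites.

To verify (T), let $z$ be the difference of two sites on a track of family $a$. The two numbers in (T) are
$$\zeta_a(z)-2\zeta_{a+1}(z)\qquad\text{and}\qquad2\zeta_a(z)-\zeta_{a+1}(z).$$
By the choice of $\beta$, one of $|\zeta_a(z)|$ and $|\zeta_{a+1}(z)|$ is more than twice the other. Hence the two numbers are nonzero and have the same sign.

The gadget has entries $s_0,s_1,s_2$, exits $s'_0,s'_1,s'_2$, and four further nodes $u,u',v,v'$. The edges $uu'$ and $vv'$ have length $3/2$, and the edge $s_2s_2'$ has length $6$. The following edges have length one:
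$$u'v,\quad s_0u,\quad s_1u,\quad s_2u,\quad s_1v,\quad u's_1',\quad v's_0',\quad v's_1',\quad v's_2'.$$

A rounding can change only $uu'$ and $vv'$. If their lengths are $1+\xi$ and $1+\eta$, then the distances $D_a$ from $s_a$ to $s_a'$ within the gadget are
$$D_0=5+\xi+\eta,\qquad D_1=3+\min(\xi,\eta),\qquad D_2=5+\min(\xi+\eta,1).$$
Originally $\xi=\eta=1/2$ and $D_0-D_1-D_2=-7/2$. For each of the four choices $\xi,\eta\in\{0,1\}$ we have $D_0-D_1-D_2=-3$. Thus every rounding increases this quantity by exactly $1/2$.

Place a gadget at each site. For each link $xx'$ of family $a$, add an edge from $s_a'$ at $x$ to $s_a$ at $x'$, whose length is $8t^2$ times the weight of the link. With each track of family $a$, associate the pair consisting of $s_a$ at its first site and $s_a'$ at its last.

Following the track costs at most $7t^2$ inside gadgets. By Lemma 2.1, using a link of another family costs at least $8t^2$ extra outside them. Hence, both before and after rounding, a shortest path for the pair follows the track. It has at most $6t^2$ edges, and its length is a fixed integer plus the sum of the values $D_a$ on the track.

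Now add the changes in distance for the tracks of family 0, and subtract those for families 1 and 2. Each site contributes $1/2$, so the total is $t^3/2$. One of the $3t$ changes therefore has absolute value at least $t^2/6$. This proves Theorem 1.1. ∎

## 4. ARBITRARY INTEGER LENGTHS

The preceding argument fails for reweightings, because each link can be altered to correct its own track. We need a signed collection of shortest paths in which every edge cancels. This calls for many more families, and for a gadget that relies on no length staying fixed.

### 4.1. Track Systems with Many Families

We first show that, for any fixed number of families, the number of tracks can be polynomially smaller than $\sqrt{|X|}$.

**LEMMA 4.1.** *For every fixed odd $f\ge3$ there is a track system with $f$ families on $t^{2f+1}$ sites. It has $O(t^f)$ tracks, each with at most $t^{f+1}$ sites.*

*Proof.* Let $X=[t]^{2f+1}$, with coordinates numbered $0,\dots,2f$. Coordinate 0 is *idle* for every family. For $s\ge1$, consider the residue $(s-a)\bmod f$. For family $a$, coordinate $s$ is *falling* if the residue is $f-1$, *rising* if it is odd, and *idle* otherwise.

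Each family has $f$ idle coordinates and $f+1$ others, which we call *active*. The coordinate just below a rising one is idle. No coordinate is falling for two families.

Let $\mathbf e_s$ be the $s$th unit vector. For an active coordinate $s$ of family $a$, put $g_s=\mathbf e_s+a\,\mathbf e_{s-1}$ if $s$ is rising, and $g_s=-\mathbf e_s$ if it is falling. Two sites lie on the same track when their difference $z$ is an integer combination of these vectors.

The coefficient of $g_s$ in such a combination is $\pm z_s$. Hence the active coordinates determine a site within its track, and a track has at most $t^{f+1}$ sites. By subtracting multiples of the $g_s$, we can reduce any site to a vector supported on the idle coordinates, with entries at most $ft$ in absolute value. Hence there are $O(t^f)$ tracks.

Let $\beta=10f^2t$, and let $p_a$ be the linear function in which $x_s$ has coefficient
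$$\begin{cases}2a\beta^s&\text{if $s$ is idle for $a$,}\\ 2f\beta^s-a^2\beta^{s-1}&\text{if $s$ is rising for $a$,}\\ -\beta^s&\text{if $s$ is falling for $a$.}\end{cases}$$
Fix $b\ne a$, and put $u_s=(p_a-p_b)(g_s)$ for each active coordinate $s$ of $a$. We always have $|u_s|\le5f\beta^s$. For a lower bound there are three cases.

- If $s$ is rising for both families, then $u_s=(b^2-a^2+2a(a-b))\beta^{s-1}=(a-b)^2\beta^{s-1}$.
- If $s$ is rising for $a$ only, then $u_s\ge2\beta^s-5f^2\beta^{s-1}\ge\beta^s$.
- If $s$ is falling for $a$, then $x_s$ has a nonnegative coefficient in $p_b$, so $u_s\ge\beta^s$.

Let $z\neq0$ be the difference of two sites on a track, and let $s$ be the largest active coordinate with $z_s\ne0$. Put $s'=s-1$ if $s$ is rising, and $s'=s$ if it is falling. Then $u_s\ge\beta^{s'}$.

All smaller active coordinates are at most $s'-1$. Together they contribute at most $10ft\beta^{s'-1}<\beta^{s'}$ in absolute value to $(p_a-p_b)(z)$. This number therefore has the sign of the coefficient of $g_s$, whatever $b$ is. This proves (T). ∎

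### 4.2. Telescopes

Next we construct a graph in which every nearby assignment of integers breaks many ties. The ties say that a certain quantity doubles from each circle to the next. If they all held, a small initial error would grow exponentially.

Fix a positive integer $J$ and let $\Lambda=4^J$. For $0\le r\le2J$, *circle* $r$ has four *corners* $(r,x)$, $x\in\mathbb Z_4$. It has *arcs* from $(r,x)$ to $(r,x+1)$, each of value $\theta=2^r/3$. For $r<2J$ there are also arcs of value $\theta=0$ from $(r+1,x)$ to $(r,2x)$. *Band* $r$ consists of the four *pentagons*
$$(r+1,x),\quad(r+1,x+1),\quad(r,2x+2),\quad(r,2x+1),\quad(r,2x).$$

The signed sum of the values around a pentagon $F$ is zero. Hence there is a function $\pi_F$ on its corners, with minimum zero, such that $\pi_F(\text{head of }e)-\pi_F(\text{tail of }e)=\theta(e)$ for each side $e$.

The *telescope* is the digraph whose nodes are the corners, arcs, and pentagons. Each arc $e$ receives an edge of length $\Lambda+\theta(e)$ from its tail, and an edge of length $\Lambda$ from its head. It sends an edge of length $\Lambda-\pi_F(\text{head of }e)$ to each pentagon $F$ of which it is a side. All these lengths are multiples of $1/3$ in $[1,2\Lambda]$.

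A *flag* is a path $v\to e\to F$ from a corner through an arc to a pentagon. Each band has 40 flags. There is exactly one other path from $v$ to $F$, the *twin* of the flag, and both have length $2\Lambda-\pi_F(v)$. The *defect* of a flag is the amount by which it is longer than its twin under $\hat\ell$, or zero if it is not longer.

**LEMMA 4.2.** *If a reweighting changes each edge of a telescope by at most $2^J/48$, then the defects sum to at least $J/6$.*

*Proof.* For an arc $e$ with tail $v$ and head $v'$, let $\hat\theta(e)=\hat\ell(ve)-\hat\ell(v'e)$. Let $E_r$ be the sum of $\hat\theta(e)-\theta(e)$ over circle $r$. This is an integer minus $2^{r+2}/3$, and it involves eight edges. Hence
$$1/3\le|E_r|\le2^J/6.$$

For a side $e$ of $F$, the number $\hat\theta(e)$ is the difference between the new lengths of the two flags through $e$ and $F$. Take the signed sum of these numbers around $F$, and regroup it by corners. Each corner contributes the difference between a flag and its twin. The sum is therefore at most, in absolute value, the total defect of the flags ending at $F$.

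Now add over the four pentagons of band $r$. The arcs between the circles cancel, circle $r+1$ is traversed once, and circle $r$ is traversed twice backward. Thus $|E_{r+1}-2E_r|\le D_r$, where $D_r$ is the total defect in the band.

It follows that $|E_r|\le(D_r+|E_{r+1}|)/2$. Applying this inequality $J$ times gives
$$\frac13\le\sum_{q=0}^{J-1}2^{-q-1}D_{r+q}+\frac16\qquad(0\le r<J).$$
Summing over $r$ proves the lemma. ∎

### 4.3. Clusters

We now fix the parameters
$$f=1281,\qquad\kappa=t^{f+1},\qquad J=\lceil\log_2(48\kappa^2)\rceil,\qquad K=6000,\qquad T=700K,$$
where $t\ge2$. Let $w$ be the least multiple of $2J$ that exceeds $4T\kappa$, so that $w=\Theta(\kappa)$.

A *type* is an integer $\lambda=4c+2i+h$, where $1\le c\le80$ and $i,h\in\{0,1\}$. A *slope* is an integer $\mu=4\lambda+2j-1$, where $\lambda$ is a type and $j\in\{0,1\}$. There are 640 slopes, and each determines its digits $c,i,h,j$.

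We first give the edges nonnegative integer *costs*. Lengths will be derived from them in Section 4.4.

A *stage* contains $w/J$ telescopes, whose edges have cost zero. List their $2w$ bands in order, one telescope after another, and number the flags $1,\dots,80w$ band by band. For each $y\in\mathbb Z_w$, the stage has an input $s(y)$, an output $s'(y)$, and nodes $A(y,c,i)$, $B(y,c)$, and $C(y,c,h)$. For all $y$ and all types $\lambda=4c+2i+h$, it has the following edges, each included once.

| Edge | Cost |
|---|---|
| $s(y)\to A(y+K\lambda,c,i)$ | $2K\lambda^2$ |
| $A(y,c,i)\to B(y,c)$ | $16c+8i$ |
| $B(y,c)\to C(y+1,c,h)$ | $4h$ |
| $C(y,c,h)\to s'(y+K\lambda)$ | $2K\lambda^2$ |

In addition, if $v\to e\to F$ is flag number $80y+c$, where $0\le y<w$, there are four edges of cost zero:
$$A(y,c,1)\to v,\qquad A(y,c,0)\to e,\qquad e\to C(y,c,0),\qquad F\to C(y,c,1).$$

Suppose a path leads through a telescope from $A(y,c,i)$ to $C(y',c',h)$. Then the pentagons of the two corresponding flags share a corner, so their bands are equal or adjacent. Therefore
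$$|y'-y|\le1,\quad\text{and}\quad y'=y\ \text{ if }\ c'=c.\tag{1}$$

An *express stage* has no telescopes. It has nodes $B(y,c,j)$ for $j\in\{0,1\}$ in place of $B(y,c)$, and the following edges.

| Edge | Cost |
|---|---|
| $s(y)\to A(y+\kappa K\lambda,c,i)$ | $2\kappa K\lambda^2$ |
| $A(y,c,i)\to B(y,c,j)$ | $(\kappa j+1)(16c+8i)+2j-1$ |
| $B(y,c,j)\to C(y+\kappa j+1,c,h)$ | $(\kappa j+1)\,4h$ |
| $C(y,c,h)\to s'(y+\kappa K\lambda)$ | $2\kappa K\lambda^2$ |

A *cluster* consists of $\kappa$ stages in series, the outputs of each being the inputs of the next, together with one express stage from the first inputs to the last outputs. It has $\Theta(\kappa^2)$ nodes and bounded degree.

A *crossing* is a path from an input of the cluster to an output of the cluster. Its *shift* is the sum, taken in the integers, of the increments of $y$ shown in the tables and in (1). Every shift is at most $T\kappa$ in absolute value.

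Let $\mu=4\lambda+2j-1$ be a slope. The *$\mu$-passage* from an input of a stage begins and ends with edges of type $\lambda$. Between them it goes through $B$ if $j=1$, and along the appropriate part of the attached flag if $j=0$. Its shift and cost are
$$\tau_\mu=2K\lambda+j,\qquad\gamma_\mu=4K\lambda^2+4\lambda j.$$

The *local $\mu$-crossing* takes the $\mu$-passage in all $\kappa$ stages. The *express $\mu$-crossing* takes the express edges with the digits of $\mu$. It has shift $\kappa\tau_\mu+1$ and cost $\kappa\gamma_\mu+\mu$.

A *variant* of a path is obtained by replacing zero or more of its flags by their twins. Of the crossings just defined, only the local ones with $(i,h,j)=(1,1,0)$ contain whole flags.

**LEMMA 4.3.** *Define the value of a crossing to be its cost minus $\nu$ times its shift. For $\nu=\mu-1/2$, the crossings of least value are exactly the variants of local $\mu$-crossings. For $\nu=\mu+1/2$, they are exactly the express $\mu$-crossings.*

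*Proof.* Let $\nu=\mu\pm1/2$, and consider a path through one stage. A first or last edge of type $\lambda'$ has value
$$2K(\lambda'-\nu/4)^2-K\nu^2/8.$$
Since $|\lambda-\nu/4|\le3/8$, type $\lambda$ is better than every other type by at least $K/2=3000$. The part between $A$ and $C$ has value between $-1300$ and $1300$. Hence a best path uses type $\lambda$ at both ends.

The middle part then has value $4\lambda-\nu$ if it goes through $B$. By (1), it has value zero if it goes through a telescope. The first alternative is strictly better when $j=1$, and the second when $j=0$. Thus the best paths through a stage are the variants of $\mu$-passages.

In the express stage, a wrong type loses at least $3000\kappa$, while the middle part has absolute value at most $1300(\kappa+1)$. So type $\lambda$ is again used at both ends. Going through $B(\cdot,c,1)$ rather than $B(\cdot,c,0)$ changes the value by $\kappa(4\lambda-\nu)+2$. This is negative when $j=1$ and positive when $j=0$. Thus the best express paths are the express $\mu$-crossings.

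Finally, the value of an express $\mu$-crossing minus that of a local one is $\mu-\nu$. ∎

### 4.4. Joining the Clusters

Take the track system of Lemma 4.1 and place a cluster at each site. The number of nodes is $n=\Theta(t^{4f+3})$. Discard one family. Identify the other 1280 with the pairs $(\mu,I)$, where $\mu$ is a slope and $I$ is one of the integer intervals $[0,w/2)$ and $[w/2,w)$.

For each link $xx'$ of family $(\mu,I)$ and each $y\in I$, add a *connector* from output $y+\kappa\tau_\mu$ of the cluster at $x$ to input $y$ of the cluster at $x'$.

Let $G=(n+2)\kappa^2$ and $M=2n\Lambda+G$. Telescope edges keep the lengths of Section 4.2. Every other cluster edge has length $1+M\cdot\text{cost}$. Let $H$ be the least integer exceeding $G$ plus the total length of all cluster edges. A connector has length $H$ times the weight of its link. All lengths are polynomial in $n$.

Fix a track of family $(\mu,I)$. In each of its clusters, take the local $\mu$-crossings from the inputs in $I$. The connectors of the track join these into $w/2$ paths, which we call *local routes*.

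In the same way, the express $\mu$-crossings from $I$ and the same connectors form maximal paths, which we call *express routes*. Along an express route the input number increases by one per cluster. Such a route starts either at an input of the first cluster or with a connector having $y=\min I$. The track therefore has at most $w/2+\kappa$ express routes.

Each connector lies on exactly one local route and one express route. Every route ends at an output.

**LEMMA 4.4.** *Let $P$ be a route, and let $Q$ be a walk with the same ends that is not a variant of $P$. Then $\ell(Q)\ge\ell(P)+G$.*

*Proof.* Let $P$ belong to family $(\mu,I)$. If $Q$ uses a connector of another family, the claim follows from Lemma 2.1 and the choice of $H$. Otherwise $Q$ crosses the same clusters as $P$, and its connectors have the same total length.

Each crossing of $P$ or $Q$ then leads from an input $y\in I$ to an output $y'+\kappa\tau_\mu$, where $\min I\le y'\le\max I+1$. Its shift is congruent to $\kappa\tau_\mu+y'-y$ modulo $w$. The two numbers differ by at most $2T\kappa+w/2<w$, so they are equal. The terms $y'-y$ telescope along the walk, so $P$ and $Q$ have the same total shift.

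Apply Lemma 4.3, with $\nu=\mu-1/2$ if $P$ is local and $\nu=\mu+1/2$ if it is express. It shows that $Q$ has greater total cost than $P$, and hence greater by at least one. The length of a cluster edge exceeds $M$ times its cost by an amount in $[1,2\Lambda]$, and $P$ has fewer than $n$ edges. Thus $\ell(Q)-\ell(P)\ge M-2n\Lambda=G$. ∎

Give a local route with digits $i,h,j$ the sign $(-1)^{i+h+j}$. Give an express route with the same digits the opposite sign.

**LEMMA 4.5.** *For every edge, the signs of the routes through it sum to zero.*

*Proof.* This is immediate for connectors. Within a cluster, the two families of slope $\mu$ together use the $\mu$-crossings from all $w$ inputs. Hence every $\mu$-passage of every stage, and every express $\mu$-crossing, is used exactly once.

For each edge we pair off its uses by flipping one digit, which reverses the sign.

- For a first or last edge of a stage or express stage, flip $j$.
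- For an edge leaving a node $A$, flip $h$.
- For an edge entering a node $C$, flip $i$.
- A telescope edge $v\to e$ is used, for each flag containing it, by the two passages attached to that flag with $i=1$ and $j=0$. These differ only in $h$.
- A telescope edge $e\to F$ is likewise used by pairs of passages with $h=1$ and $j=0$, which differ only in $i$. ∎

We can now prove Theorem 1.2. Given a reweighting, let $\Delta$ be its largest error on the ends of a route or of an edge. We show that $\Delta=\Omega(\kappa^2)$, and so may assume that $\Delta\le\kappa^2$.

Every edge lies on a route that contains no whole flag, since at most one route in each of the pairs above contains flags. By Lemma 4.4, each edge $e$ is therefore a shortest path, and any other path between its ends is longer by at least $G$. In particular, $\hat\ell(e)\ge\ell(e)-\Delta$.

No simple path can thus lose more than $n\Delta$ in length. Since $G>(n+1)\Delta$, we obtain two conclusions.

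First, each edge remains a shortest path, so $|\hat\ell(e)-\ell(e)|\le\Delta\le2^J/48$. By Lemma 4.2, the defects in the $|X|\kappa w/J$ telescopes sum to at least $|X|\kappa w/6$.

Second, the new distance between the ends of a route $P$ is attained by a variant of $P$. It therefore equals $\hat\ell(P)$ minus the defects of the flags on $P$.

Now take the signed sum, over all routes, of the change in distance between their ends. By Lemma 4.5, the terms $\hat\ell(P)-\ell(P)$ cancel. Each flag lies on exactly one route, and that route has positive sign. Hence the sum is minus the total defect.

There are $O(t^fw)$ routes, so
$$\Delta=\Omega\!\left(\frac{t^{2f+1}\kappa w}{t^fw}\right)=\Omega(\kappa^2).$$
A route is a shortest path with $O(\kappa^2)$ edges. Finally,
$$\kappa^2=\Theta\big(n^{(2f+2)/(4f+3)}\big)=\Theta\big(n^{1/2+1/10254}\big).$$
Choosing the largest $t$ that the given number of nodes permits completes the proof. ∎

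## 5. BOUNDED LENGTHS

In this section we prove Theorem 1.3. We use one fact from analysis. Write $\partial=(\partial_x-i\partial_y)/2$ and $\bar\partial=(\partial_x+i\partial_y)/2$. There is an absolute constant $C_0$ such that, for every compactly supported Lipschitz function $U:\mathbb R^2\to\mathbb C$ and every $\theta>0$,
$$\operatorname{area}\{|\partial U|\ge\theta\}\le\frac{C_0}{\theta}\int|\bar\partial U|.\tag{2}$$
This is the weak $(1,1)$ bound for the Beurling transform, which takes $\bar\partial U$ to $\partial U$; see [1, Chapter 4].

The nodes of the graph are the points of $\{0,\dots,k\}^4$. There are five kinds of edges.

| Kind | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Step | $\mathbf e_1$ | $\mathbf e_2$ | $\mathbf e_3+\mathbf e_4-\mathbf e_1-\mathbf e_2$ | $\mathbf e_3$ | $\mathbf e_4$ |
| Length | $2$ | $2$ | $2$ | $3$ | $3-\rho$ |

Each edge increases $2x_1+2x_2+3x_3+3x_4$ by at least two. Hence the graph is acyclic, and a path has at most $5k$ edges.

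For two paths with the same ends, the numbers of edges of each kind differ by $q(1,1,1,-1,-1)$ for some integer $q$, and the lengths differ by $q\rho$. It follows that a path omitting one of the kinds 1, 2, 3 is shortest. It also follows that a *straight* path, one that uses a single kind, is the only path between its ends.

Let $\Delta$ be the largest error of the given assignment, and let $\eta=\hat\ell-\ell$. For $a=1,2,3$, let the price $p_a(v)$ be the minimum of $\eta(P)$ over all paths $P$ that end at $v$ and omit kind $a$, including the empty path. These paths are shortest, so $-\Delta\le p_a\le0$. For an edge $uv$ not of kind $a$, the net cost
$$r_a(uv)=\eta(uv)+p_a(u)-p_a(v)$$
is nonnegative. Along a straight path these net costs sum to at most $2\Delta$.

Let $r(e)$ be the sum of those $r_a(e)$ that are defined. The edges are covered by $O(k^3)$ straight paths, so $\sum_er(e)=O(\Delta k^3)$.

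For $z\in[k]^4$, put $z'=z+\mathbf e_1+\mathbf e_2$ and $z''=z+\mathbf e_3+\mathbf e_4$. Consider the two paths
$$P:\ z\to z+\mathbf e_1\to z'\to z'',\qquad P':\ z\to z+\mathbf e_3\to z''.$$
Let $\sigma=\sigma(z)$ be the sum of $r(e)$ over $P$, $P'$, and the other two sides of the unit square with diagonal $zz'$. Each edge is counted for a bounded number of $z$. We can therefore fix $z_3$ and $z_4$ so that the sum $S$ of $\sigma(z)$ over the resulting $k^2$ squares is $O(\Delta k)$.

Put $\varphi=p_2-p_3$ and $\psi=p_3-p_1$. Along an edge $e$ whose kind is neither $a$ nor $b$, the function $p_a-p_b$ changes by at most $r(e)$. Thus each of the following changes is at most $\sigma$ in absolute value:

- that of $\varphi$ along a side of the square of kind 1;
- that of $\psi$ along a side of kind 2;
- that of $\varphi+\psi$ between $z$ and $z'$, as we see by passing through $z''$.

On the other hand, $\ell(P)-\ell(P')=\rho$, while $\hat\ell(P)-\hat\ell(P')$ is a multiple of $\alpha\ge2\rho$. So $|\eta(P)-\eta(P')|\ge\rho$. Expand this difference using $p_3$ on the first two edges of $P$ and $p_2$ on the other three edges. We obtain
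$$|\varphi(z')-\varphi(z)|\ge\rho-\sigma.$$

Cut each square along its diagonal $zz'$, and extend $\varphi$ and $\psi$ linearly over the triangles. On each triangle,
$$|\varphi_x|\le\sigma,\qquad|\psi_y|\le\sigma,\qquad|\varphi_y+\psi_x|\le3\sigma,\qquad|\varphi_y|\ge\rho-2\sigma.$$
Hence $V=\varphi+i\psi$ satisfies $|\bar\partial V|\le3\sigma$ and $|\partial V|\ge\rho-4\sigma$. Also $|V|\le2\Delta$.

Let $\chi$ be a $(4/k)$-Lipschitz function with values in $[0,1]$ that vanishes outside $[0,k]^2$ and equals one on the central square of side $k/2$. For $U=\chi V$ we have $\int|\bar\partial U|\le3S+4\Delta k$.

The region where $\sigma>\rho/8$ has area at most $8S/\rho$. Almost everywhere on the rest of the central square, $|\partial U|\ge\rho/2$. By (2),
$$\frac{k^2}4\le\frac{8S}\rho+\frac{2C_0}\rho(3S+4\Delta k)=O\!\left(\frac{\Delta k}\rho\right).$$
Thus $\Delta=\Omega(\rho k)$, which proves Theorem 1.3. ∎

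## 6. CONCLUSION

We have shown that in digraphs the linear accumulation of rounding error in [12] is unavoidable, and that it persists beyond the path size $\sqrt n$ at which it can be stopped in undirected and acyclic graphs.

We have not determined where it stops in general digraphs, and we know of no $o(n)$ upper bound for them. The method of Section 3 cannot pass $n^{2/3}$. By (T), two sites share at most two tracks, so a system with three families has at least $|X|^{1/3}$ tracks. It remains open whether every digraph has a rounding with error $\tilde O(n^{2/3})$, and how large the exponent in Theorem 1.2 can be made.
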